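# Sharp Bounds on the Episode Length of Non-Stationary Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample analysis of Monte Carlo Exploring Starts measures the horizon of an episodic MDP by $\overline K_\eta$, the number of steps within which every stationary policy terminates with probability at least $\eta$. We ask how much this horizon can grow when the policy may change during the episode. With $S$ transient states, the worst-case factor has order $\min\{S,\log(16/\eta)/\log\log(16/\eta)\}$. With no restriction on $S$, it tends to $2$ as $\eta\to1$ and is asymptotic to $\log(1/\eta)/(2\log\log(1/\eta))$ as $\eta\to0$. The main tool is a new inequality for lookahead policies with delayed discounting. It also determines, up to an absolute constant, how well a stationary policy can reproduce a finite-horizon safety guarantee. Ordinary discounting cannot attain this rate.

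## 1 Introduction

Episodic reinforcement learning algorithms differ in when they update their policy. Monte Carlo Exploring Starts (MCES) holds it fixed until the episode ends. Q-learning and SARSA may revise it after every transition, and value iteration implicitly optimizes over policies that depend on time. In an undiscounted task, the cost of each method depends on how long the policies it uses can keep an episode running.

Chen, Ross and Youssef (2024) bound the sample complexity of an MCES variant in terms of a quantile of the episode length. Their parameter $\overline K_\eta$ is the least $k$ such that every deterministic stationary policy, from every state, terminates within $k$ steps with probability at least $\eta$. Let $\widehat K_\eta$ be the same quantity taken over all policies. We will see that $\widehat K_\eta$ is also the number of Bellman updates needed to shrink sup-norm distances by the factor $1-\eta$.

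How much larger than $\overline K_\eta$ can $\widehat K_\eta$ be? For the *expected* length the two policy classes give the same answer, since a stationary policy maximizes it. For a quantile they need not, because a policy with a clock can take a route that leads to certain termination just after the deadline. Passing through expectations gives a bound on the ratio that diverges at both ends of $(0,1)$.

In this paper we determine the order of the worst-case ratio for every $S$ and $\eta$, and its exact asymptotics at both ends (Theorem 1). The harder end is $\eta\to0$. There the usual way of removing a clock, which is to optimize a discounted objective, loses too much. We instead start discounting after a delay, and use the concavity of the optimal value in a parameter encoding that delay (Theorem 2). The same argument gives the optimal trade-off between horizon and termination probability for a prescribed initial distribution (Theorem 3). To our knowledge, neither question has been studied before.

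## 2 Related Work

When all stationary policies are proper, the Bellman operator is a contraction in a weighted sup-norm, with weights given by the maximal expected episode lengths (Bertsekas and Tsitsiklis, 1996). Tail bounds derived from expected lengths are standard in the analysis of stochastic shortest paths (Rosenberg et al., 2020). Chen et al. (2024) bound these weights by $\overline K_\eta/\eta$ and prove an exponential tail bound for stationary policies.

Blondel and Nesterov (2009) show that, for nonnegative matrices whose rows (or columns) are chosen independently, the joint spectral radius is attained by a single matrix. Thus a clock does not change the limiting decay rate of the survival probability in a fixed MDP. Ashkenazi-Golan et al. (2019) also fix the MDP, and compare safety probabilities over all sufficiently long horizons. Our bounds hold at a given probability level, uniformly over MDPs.

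The closest comparisons between stationary and non-stationary policies come from horizon-free reinforcement learning. Li, Wang and Yang (2021) approximate nonnegative finite-horizon rewards by stationary policies within a factor $S^{O(S)}$. Zhang, Ji and Du (2022) obtain a much smaller loss for the number of visits to a state-action pair when the process starts at that state. Both use a discounted surrogate, and both bound a reward from below. Such bounds do not keep a small failure probability small, which is what we need. Chatterjee and Ibsen-Jensen (2012) study the memory required for near-optimal reachability at a fixed horizon. We allow no memory and ask how much of the horizon is lost.

We borrow three ideas. Lemma 1 rests on the optimality of stationary policies for exponential utilities (Howard and Matheson, 1972). The policy in Theorem 2 is a rolling-horizon policy, a class analyzed by Hernández-Lerma and Lasserre (1990) and by Chatterjee et al. (2008). Its lookahead is selected by averaging, much as a radius is selected in region growing (Leighton and Rao, 1999).

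## 3 Preliminaries

### 3.1 Markov Decision Processes (MDPs)

We consider a finite MDP with a set $\mathcal S'$ of $S$ transient states, a terminal state $\tilde s$, and transition kernel $p$. The trajectory is $s_0,a_0,s_1,\dots$, and $T=\min\{t:s_t=\tilde s\}$ is the episode length. Episodes start in $\mathcal S'$.

A *policy* $\sigma$ may be randomized and may depend on the whole history. A *stationary policy* $\pi$ maps states to actions, and is deterministic unless stated otherwise. Its transition matrix on $\mathcal S'$ is $\mathbf Q_\pi$. We assume that every stationary policy is proper, meaning that $T<\infty$ almost surely from every state.

We use the standard facts that finite-horizon problems have optimal deterministic Markov policies and that discounted problems have optimal stationary policies (Puterman, 1994). Given the history up to a stopping time, the rest of an episode is again generated by some policy. Vector inequalities are entrywise, and $\log$ is the natural logarithm.

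### 3.2 Quantiles of the Episode Length

Let $F_k(s)=\min_\sigma\mathbb P^\sigma_s(T\le k)$, with $F_k(\tilde s)=1$. For $\eta\in(0,1)$ define

$$
\overline K_\eta=\min\Big\{k:\min_{\pi}\min_{s}\mathbb P^\pi_s(T\le k)\ge\eta\Big\},\qquad
\widehat K_\eta=\min\Big\{k:\min_sF_k(s)\ge\eta\Big\}.
$$

Let $R_S(\eta)\ge1$ be the supremum of $\widehat K_\eta/\overline K_\eta$ over MDPs with at most $S$ transient states, and let $R(\eta)=\sup_SR_S(\eta)$.

If $n=\overline K_\eta$, the Markov property gives $\mathbb P_s^\pi(T>jn)\le(1-\eta)^j$ for stationary $\pi$. So $T/n$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $\eta$. Consequently

$$
\mathbb E^\pi_s z^{T/n}\le\frac{\eta z}{1-(1-\eta)z}\quad\text{for }1<z<\frac1{1-\eta},
\qquad
\mathbb E^\pi_s2^{-T/n}\ge\frac{\eta}{1+\eta}.
\tag{1}
$$

### 3.3 Contraction Structure of Episodic MDPs

Let $\mathcal T$ be the Bellman optimality operator for a reward function $r$. Then $(\mathcal T^ku)(s)$ is the optimal $k$-step return with final payoff $u(s_k)\mathbf 1\{T>k\}$. Hence

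$$
\|\mathcal T^ku-\mathcal T^kv\|_\infty\le\max_s\,(1-F_k(s))\,\|u-v\|_\infty ,
\tag{2}
$$

with equality for $r=0$, $u=\mathbf 1$ and $v=0$. The coefficient in (2) equals $\max_{\pi_1,\dots,\pi_k}\|\mathbf Q_{\pi_1}\cdots\mathbf Q_{\pi_k}\|_\infty$. In matrix terms, $\widehat K_\eta$ concerns arbitrary products and $\overline K_\eta$ concerns powers.

## 4 Episode Length Analysis of Non-Stationary Policies

### 4.1 Main Results

**Theorem 1.**

*(a) Uniformly over $S\ge1$ and $\eta\in(0,1)$,*

$$
R_S(\eta)=\Theta\left(\min\left\{S,\ \frac{\log(16/\eta)}{\log\log(16/\eta)}\right\}\right).
$$

*(b) As $\eta\to0$,*

$$
R(\eta)=\left(\frac12+o(1)\right)\frac{\log(1/\eta)}{\log\log(1/\eta)}.
$$

*(c) For $\eta\ge1/2$ we have $2\le R(\eta)\le4$, and $R(\eta)\to2$ as $\eta\to1$.*

**Corollary 1.** *As $\varepsilon\to0$, value iteration reduces every initial sup-norm error by the factor $\varepsilon$ within $(2+o(1))\overline K_{1-\varepsilon}$ iterations, uniformly over MDPs. The constant $2$ is optimal.*

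All lower bounds use only two actions. Parts (a) and (b) remain true if randomized stationary policies are admitted in the definition of $\overline K_\eta$.

We use three lemmas, proved in Appendix A. The first handles large $\eta$, the second gives the dependence on $S$, and the third supplies the examples.

**Lemma 1.** *Let $\varepsilon=1-\eta$ and $1<z<1/\varepsilon$. Then*

$$
R(\eta)\le\log_z\left(1+\frac{z-1}{\varepsilon(1-\varepsilon z)}\right).
$$

**Lemma 2.** *If $\eta\le1/2$, then $R_S(\eta)\le4S$.*

**Lemma 3.** *(i) For every $\eta$ and $n\ge2$, some two-action MDP has $\overline K_\eta\le n$ and $\widehat K_\eta\ge2n-1$.*

*(ii) Let $k\ge1$ and $n\ge3$ be integers, and let $z\in(0,1)$ satisfy*

$$
z^k\ge4n\eta,\qquad z^{2-n}\ge4nk^2 .
\tag{3}
$$

*Then there is a two-action MDP with $k$ transient states and $\widehat K_\eta\ge k$, in which every stationary policy, randomized or not, terminates within $n$ steps with probability at least $\eta$ from every state.*

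For the upper bound in (b), we must turn a policy that rarely terminates early into a stationary policy with the same property. We do this for a general cost $c(s,a)\ge0$, with no cost after termination. Write $c_t=c(s_t,a_t)$. Fix $\alpha\in(0,1]$ and $z\in(0,1)$, and for $u>0$ put

$$
V_u(s)=\inf_\sigma\mathbb E^\sigma_s\sum_{t\ge0}\alpha^t\min\{1,uz^t\}\,c_t .
$$

For $u>1$, the discount $z$ takes effect only after a delay of $\log u/\log(1/z)$ steps. Conditioning on the first transition gives

$$
V_u(s)=\min_a\Big\{\min\{1,u\}\,c(s,a)+\alpha\sum_{s'\in\mathcal S'}p(s'|s,a)V_{uz}(s')\Big\}.
\tag{4}
$$

For $y>1$, let $\pi_y$ be a stationary policy attaining the minimum in (4) at $u=y$. Since $V_u=uV_1$ for $u\le1$, this policy is found by solving one discounted MDP and then running $\lceil\log y/\log(1/z)\rceil$ steps of backward induction.

**Theorem 2.** *For every initial distribution $\mu$ and every $Y>1$, there is $y\in(1,Y]$ such that, for all $n\ge0$ and all policies $\sigma$,*

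$$
\mathbb E_\mu^{\pi_y}\sum_{t=0}^n\alpha^tc_t
\le\left(1+\frac{z^{-n}-1}{\log Y}\right)
\mathbb E_\mu^\sigma\sum_{t\ge0}\alpha^t\min\{1,Yz^t\}\,c_t .
\tag{5}
$$

Discounting from the first step would give the factor $z^{-n}$. The delay divides the excess $z^{-n}-1$ by $\log Y$.

*Proof.* For each $s$, the function $u\mapsto V_u(s)$ is a finite infimum of nondecreasing concave functions, so it is nondecreasing and concave. Fix $y>1$. Let $d$ and $d'$ be the vectors of left derivatives of $V_u$ at $u=y$ and $u=yz$, respectively. Then $0\le d\le d'$.

Write $\mathbf Q=\mathbf Q_{\pi_y}$, and let $c$ be the cost vector of $\pi_y$. By (4),

$$
\min\{1,u\}\,c+\alpha\mathbf QV_{uz}-V_u\ge0
$$

for all $u>0$, with equality at $u=y$. The left derivative of this expression at $y$ is therefore nonpositive. Since $y>1$, this says $\alpha z\mathbf Qd'\le d$, and so

$$
\alpha\mathbf Qd\le\alpha\mathbf Qd'\le z^{-1}d .
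\tag{6}
$$

Concavity gives $V_y\le V_{yz}+y(1-z)d'$. Combining this with (6) and the identity $V_y=c+\alpha\mathbf QV_{yz}$, we get

$$
c+\alpha\mathbf QV_y\le V_y+(z^{-1}-1)\,yd .
$$

Multiply by $(\alpha\mathbf Q)^t$ and sum over $0\le t<n$. The terms in $V_y$ telescope, and $(\alpha\mathbf Q)^td\le z^{-t}d$ by (6). As $c\le V_y$, it follows that

$$
\sum_{t=0}^n(\alpha\mathbf Q)^tc
\le\sum_{t=0}^{n-1}(\alpha\mathbf Q)^tc+(\alpha\mathbf Q)^nV_y
\le V_y+(z^{-n}-1)\,yd .
\tag{7}
$$

It remains to choose $y$. Let $v(u)=\sum_s\mu(s)V_u(s)$, with left derivative $v'$. Since $\int_1^Yv'(u)\,du\le v(Y)$, some $y\in(1,Y]$ satisfies $yv'(y)\le v(Y)/\log Y$. Average (7) over $\mu$ for this $y$, and use $v(y)\le v(Y)$. Finally, $v(Y)$ is at most the expectation on the right of (5). ∎

Take $c(s,a)=p(\tilde s|s,a)$, so that $\mathbb Ec_t=\mathbb P(T=t+1)$. Theorem 2 then provides a stationary policy $\pi$, depending on $\mu$, such that for every $\sigma$,

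$$
\mathbb P^\pi_\mu(T\le n+1)\le\alpha^{-n}\left(1+\frac{z^{-n}}{\log Y}\right)
\mathbb E^\sigma_\mu\left[\alpha^{T-1}\min\{1,Yz^{T-1}\}\right].
\tag{8}
$$

To prove Theorem 1 we average a second time, over the moment in the episode at which (8) is applied. Each of the two averages saves a factor of roughly $\log(1/\eta)$, and this produces the constant $1/2$.

*Proof of Theorem 1.* Write $\ell=\log(1/\eta)$.

**Upper bound in (b).** We show that for $\eta\le1/2$ and every integer $m\ge e^9$,

$$
R(\eta)\le2m+1+\frac{\ell}{2\log m}.
\tag{9}
$$

Taking $m=\lceil\ell/\log^2\ell\rceil$ for large $\ell$ then gives the claim.

Let $n=\overline K_\eta$ and set

$$
\alpha=2^{-1/n},\qquad z=m^{-2/n},\qquad Y=z^{-mn}=m^{2m},\qquad f(t)=2^{-t/n}\min\{1,z^{t-mn}\}.
$$

The left side of (8) is at least $\eta$ for every stationary policy and every starting state. Hence

$$
\eta\le B\,\mathbb E_s^\sigma f(T-1)\quad\text{for all }s\in\mathcal S'\text{ and all }\sigma,
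\qquad\text{where }B=2+\frac m{\log m}.
\tag{10}
$$

Fix $s$ and $\sigma$, and let $k=\lceil2mn+n\ell/(2\log m)\rceil$. Applying (10) to the continuation of the episode at time $jn$ gives

$$
\eta\,\mathbb P(T>jn)\le B\,\mathbb E\big[f(T-1-jn);\,T>jn\big].
\tag{11}
$$

Consider the sum of $f(T-1-jn)$ over those $j\in\{0,\dots,m-1\}$ with $jn<T$. It is always at most $2$, by comparison with a geometric series. On $\{T>k\}$ it is at most $2\eta$, because there

$$
z^{T-1-jn-mn}\le z^{k-2mn}\le\eta .
$$

Summing (11) over $0\le j<m$ therefore yields

$$
m\eta\,\mathbb P(T>k)\le2B\big(\mathbb P(T\le k)+\eta\big).
$$

If $\mathbb P(T\le k)<\eta\le1/2$, this forces $m<8B=16+8m/\log m$, which is false for $m\ge e^9$. Thus $\widehat K_\eta\le k$, and (9) follows.

**Lower bound in (b).** In Lemma 3(ii), take

$$
z=\tfrac12,\qquad n=\lceil2\log_2(\ell\log\ell)\rceil,\qquad k=\left\lfloor\log_2\frac1{4n\eta}\right\rfloor .
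$$

The first condition in (3) holds by the choice of $k$. The second holds for large $\ell$, since $2^{n-2}\ge\ell^2\log^2\ell/4$ while $4nk^2=O(\ell^2\log\ell)$. Hence $R(\eta)\ge k/n=(1+o(1))\,\ell/(2\log\ell)$.

**Part (c).** Lemma 3(i) gives $R(\eta)\ge2$. Let $\varepsilon=1-\eta\le1/2$. Lemma 1 with $z=\varepsilon^{-1/2}$ gives

$$
R(\eta)\le\frac{2\log(1+\varepsilon^{-3/2})}{\log(1/\varepsilon)}\le4,
\tag{12}
$$

where the last step uses $\varepsilon^2+\sqrt\varepsilon\le1$. For $\varepsilon<1/2$, the choice $z=1/(2\varepsilon)$ makes the argument of the logarithm in Lemma 1 at most $\varepsilon^{-2}$. So

$$
R(\eta)\le\frac{2\log(1/\varepsilon)}{\log(1/\varepsilon)-\log2},
$$

which tends to $2$ as $\varepsilon\to0$.

**Part (a).** Lemma 2 and (12) give $R_S(\eta)\le4S$ for all $\eta$. The other upper bound follows from (b) for small $\eta$. It follows from (9) and (12) when $\eta$ is bounded away from zero.

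For the lower bound, $R_S\ge1$ suffices when $\eta>1/144$. Otherwise, let $k$ be the largest integer in $[1,S]$ with $12(12k^2)^k\le1/\eta$. Then $k=\Omega(\min\{S,\ell/\log\ell\})$. Lemma 3(ii) with $n=3$ and $z=1/(12k^2)$ gives $R_S(\eta)\ge k/3$. ∎

*Proof of Corollary 1.* By (2), $\widehat K_{1-\varepsilon}$ iterations suffice. By the equality case, that many are needed when $r=0$ and the initial vector is $\mathbf 1$. Now apply Theorem 1(c). ∎

### 4.2 Comparison with Existing Results and the Finite-horizon Setting

Chen et al. (2024) show that the maximal expected episode length is at most $\overline K_\eta/\eta$. Applying Markov's inequality on consecutive blocks turns this into

$$
R(\eta)=O\left(\frac1\eta\log\frac e{1-\eta}\right).
$$

Theorem 1 improves the dependence on $1/\eta$ exponentially and removes the divergence at $\eta=1$. At their choice $\eta=1-e^{-1}$ only the constant is at stake, and (12) gives $2\le R(\eta)<3.41$.

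To compare with discounted surrogates, regard termination as a failure and fix the initial distribution. Suppose that some policy keeps the failure probability at most $\eta$ over a long horizon. We ask what a stationary policy can guarantee over a horizon about $m$ times shorter. For an integer $m\ge1$, define

$$
\Gamma(\eta,m)=\sup\ \min_\pi\mathbb P^\pi_\mu(T\le n+1),
$$

where the supremum is over all MDPs, initial distributions $\mu$ and integers $n\ge1$ with $\min_\sigma\mathbb P^\sigma_\mu(T\le mn)\le\eta$.

**Theorem 3.** *For all $\eta\in(0,1)$ and all integers $m\ge1$,*

$$
\max\left\{\eta,\ \frac{\eta^{1-1/m}}m\right\}\le\Gamma(\eta,m)\le\eta+\frac{11\,\eta^{1-1/m}}m .
$$

*Proof.* Apply (8) with $\alpha=1$, $Y=e^m$ and $z^{-n}=e^2\eta^{-1/m}$. On $\{T>mn\}$ we have $Yz^{T-1}\le e^{-m}\eta$. Hence some stationary policy satisfies

$$
\mathbb P^\pi_\mu(T\le n+1)\le\eta\,(1+e^{-m})\left(1+\frac{e^2\eta^{-1/m}}m\right).
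$$

The upper bound follows from $e^{-m}\le1/(em)$ and $e^{-1}+e^2+e<11$.

For the lower bound, take a deterministic path $mn\to mn-1\to\dots\to0\to\tilde s$. At each state $jn$ with $1\le j<m$, add a *reset* action, which terminates with probability $\eta^{j/m}$ and otherwise moves to state $mn$. Every stationary policy is proper. Give state $jn$ initial mass $\eta^{1-j/m}/m$ for $1\le j<m$. Put the remaining mass, which is at least $1/m$, on state $mn$.

Consider the policy that resets at time $0$ if it can, and follows the path at all other times. It terminates by time $mn$ with probability $(m-1)\eta/m\le\eta$.

Given a stationary policy, let $jn$ be the largest state at which it resets, with $j=0$ if there is none. An episode started at $(j+1)n$ reaches $jn$ at time $n$, and then terminates with probability $\eta^{j/m}$. Therefore

$$
\mathbb P^\pi_\mu(T\le n+1)\ge\frac{\eta^{1-(j+1)/m}}m\,\eta^{j/m}=\frac{\eta^{1-1/m}}m .
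$$

Finally, placing mass $\eta$ on state $0$ and the rest on state $mn$ shows that $\Gamma\ge\eta$. ∎

Theorem 3 has a sharp threshold. Fix $\delta\in(0,1)$, write $\ell=\log(1/\eta)$ and let $\eta\to0$. Then $\Gamma/\eta\to1$ if $m\ge(1+\delta)\ell/\log\ell$, and $\Gamma/\eta\to\infty$ if $m\le(1-\delta)\ell/\log\ell$. By using (5) in place of (8), the upper bound extends to any nonnegative cost for which some policy has expected cost at most $\eta$ over the first $mn$ steps and at most $1$ in total.

Ordinary discounting minimizes $\mathbb Ez^{T-1}$. With $z^n=\eta^{1/m}$, Markov's inequality gives the guarantee $2\eta^{1-1/m}$. The next lemma shows that no choice of discount factor recovers the factor $1/m$ in Theorem 3.

**Lemma 4.** *For all $\eta$, $m$ and $n$, there are an MDP and an initial distribution $\mu$ with $\min_\sigma\mathbb P_\mu^\sigma(T\le mn)\le\eta$ and the following property. For every $z\in(0,1)$, every policy minimizing $\mathbb E_\mu z^{T-1}$ has $\mathbb P_\mu(T\le n+1)\ge\eta^{1-1/m}/4$.*

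To keep the failure probability at $O(\eta)$, discounting must therefore shorten the horizon by a factor $\Omega(\ell)$ in the worst case. Delayed discounting needs only $(1+o(1))\ell/\log\ell$, and no rule for choosing a stationary policy needs asymptotically less.

## 5 Conclusion

We determined how far changing the policy within an episode can extend a quantile of the episode length. The worst-case factor is bounded when $\eta$ is bounded away from zero, tends to $2$ as $\eta\to1$, and grows like $\log(1/\eta)/(2\log\log(1/\eta))$ as $\eta\to0$. It never exceeds $4S$. The horizon parameter introduced for MCES thus also controls value iteration and the episode lengths of algorithms that learn during an episode.

Our results concern a known model, and they do not change the sample complexity of MCES itself. We have not found the exact value of $R(\eta)$ at any fixed $\eta$, nor the best constant in Theorem 3.

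Two extensions seem natural. One is to allow a fixed number of policy changes per episode. The other is to find the limit as $\eta\to1$ for randomized stationary policies, which Lemma 3(i) does not cover.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Let $n=\overline K_\eta$, $\theta=z^{1/n}$ and $M=\eta z/(1-\varepsilon z)$. For stationary $\pi$, put $h_\pi(s)=\mathbb E_s^\pi\theta^T$, so that $1\le h_\pi\le M$ by (1). If $b_\pi$ is the vector of one-step termination probabilities, then $h_\pi=\theta(b_\pi+\mathbf Q_\pi h_\pi)$.

Choose $\pi$ maximizing $\sum_sh_\pi(s)$, and write $h=h_\pi$. Let $\pi'$ maximize $b_{\pi'}+\mathbf Q_{\pi'}h$ in every coordinate, and set

$$
\xi=\theta(b_{\pi'}+\mathbf Q_{\pi'}h)-h\ge0 .
$$

Then $h_{\pi'}-h=\xi+\theta\mathbf Q_{\pi'}(h_{\pi'}-h)$. Since $\|(\theta\mathbf Q_{\pi'})^n\|_\infty\le z\varepsilon<1$, we may iterate to get

$$
h_{\pi'}-h=\sum_{j\ge0}(\theta\mathbf Q_{\pi'})^j\xi\ge\xi .
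$$

The choice of $\pi$ forces $\xi=0$. With $h(\tilde s)=1$, the process $\theta^{t\wedge T}h(s_{t\wedge T})$ is thus a supermartingale under every policy. As $h\ge1$, monotone convergence gives $\mathbb E_s^\sigma\theta^T\le M$ for all $s$ and $\sigma$.

Let $C$ be the bound in the statement. Since $M-1=(z-1)/(1-\varepsilon z)$, Markov's inequality applied to $\theta^T-1$ gives

$$
\mathbb P_s^\sigma(T\ge Cn)\le\frac{M-1}{z^C-1}=\varepsilon .
$$

Hence $\widehat K_\eta\le\lceil Cn\rceil-1<Cn$. ∎

### A.2 Proof of Lemma 2

Let $n=\overline K_\eta$ and $g(s)=\min_\sigma\mathbb E_s^\sigma2^{-T/n}$, with $g(\tilde s)=1$. This is a discounted problem, so a stationary policy attains the minimum. By (1), $\eta/(1+\eta)\le g(s)<1$ on $\mathcal S'$. By the Bellman equation,

$$
X_t=2^{-(t\wedge T)/n}g(s_{t\wedge T})
$$

is a submartingale under every policy.

Let $j(s)\le S$ be the number of states, including $\tilde s$, at which $g$ is strictly larger than $g(s)$. We prove by induction on $j(s)$ that

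$$
F_{j(s)n}(s)\ge2^{-j(s)}g(s).
$$

If $j(s)=0$, then $s=\tilde s$ and both sides equal $1$. Otherwise, fix a policy started at $s$, and let $\tau\le T$ be the first time at which $g(s_t)>g(s)$. Optional stopping at $\tau\wedge n$ gives

$$
g(s)\le\mathbb E[g(s_\tau);\tau\le n]+\tfrac12g(s).
$$

Since $j(s_\tau)\le j(s)-1$, the induction hypothesis yields

$$
\mathbb P(T\le j(s)n)\ge2^{1-j(s)}\,\mathbb E[g(s_\tau);\tau\le n]\ge2^{-j(s)}g(s).
$$

This completes the induction, and shows that $F_{Sn}\ge2^{-S}g$.

Now apply the submartingale inequality at time $Sn$. For every policy and starting state,

$$
\frac\eta{1+\eta}\le g(s)\le\mathbb P(T\le Sn)+\mathbb E\big[2^{-S}g(s_{Sn});T>Sn\big]\le\mathbb P(T\le2Sn).
$$

Using this on two consecutive blocks gives $\mathbb P(T>4Sn)\le(1+\eta)^{-2}$. For $\eta\le1/2$ this is at most $1-\eta$, so $\widehat K_\eta\le4Sn$. ∎

### A.3 Proof of Lemma 3

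**(i)** Take a state with two actions. *Stay* remains there with probability $(1-\eta)^{1/n}$ and otherwise terminates. *Leave* enters a path without choices, and terminates after exactly $n$ steps in total. Both stationary policies terminate within $n$ steps with probability at least $\eta$ from every state, so $\overline K_\eta\le n$.

Staying $n-1$ times and then leaving gives $T=2n-1$ with probability $(1-\eta)^{(n-1)/n}>1-\eta$. Hence $\widehat K_\eta\ge2n-1$.

**(ii)** The transient states are $1,\dots,k$, and $0$ denotes the terminal state. State $x$ has two actions.

- *Reset* terminates with probability $z^x$ and otherwise moves to $k$.
- *Walk* slips to each $y\in\{1,\dots,k\}$ with probability $\eta z^{-y}/k^2$, and otherwise moves to $x-1$.

By (3), the total probability $q$ of a slip satisfies $q\le\eta z^{-k}/k\le1/(4n)$.

Start at $k$, and at time $t$ walk if $s_t\ge k-t$ and reset otherwise. The condition $s_t\ge k-t$ holds initially. It is preserved by a walk without a slip, and restored by a reset that does not terminate. So every reset immediately follows a slip. Moreover, a walk at a time $t\le k-2$ starts from a state at least $2$ and cannot terminate. Thus $T\le k-1$ requires a slip followed by a terminating reset, and

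$$
\mathbb P(T\le k-1)\le(k-1)\sum_{y=1}^k\frac{\eta z^{-y}}{k^2}\,z^y<\eta .
$$

Therefore $\widehat K_\eta\ge k$.

Now fix a randomized stationary policy and a starting state $x$. Let $y$ be the largest transient state at most $x$ whose reset probability is at least $1/n$, with $y=0$ if there is none. At every state in $(y,x]$ the policy walks with probability at least $1-1/n$. We will use

$$
\left(1-\frac1n\right)^{n-1}(1-q)^n\,\frac1n\ge\frac1e\cdot\frac34\cdot\frac1n\ge\frac1{4n}.
$$

Suppose that $x-y\le n-2$. The episode can walk to $y$ without slipping and then, if $y>0$, terminate by a reset. This takes fewer than $n$ steps and has probability at least $z^y/(4n)\ge z^k/(4n)\ge\eta$.

Suppose instead that $x-y\ge n-1$. The episode can slip to $y+n-2\in(y,x)$, walk $n-2$ steps to $y$ and then, if $y>0$, terminate by a reset. This takes at most $n$ steps and has probability at least

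$$
\frac1{4n}\cdot\frac{\eta z^{-(y+n-2)}}{k^2}\cdot z^y=\frac{\eta z^{2-n}}{4nk^2}\ge\eta .
$$

So $\mathbb P_x(T\le n)\ge\eta$ for every $x$. In particular, every stationary policy is proper. ∎

### A.4 Proof of Lemma 4

Put $\beta=\eta^{1-1/m}/2$, and choose an integer $N>m$ with $\eta^{(N-m)/m}<1/2$. There are two initial states, each of mass $1/2$. The first offers actions $a$ and $b$, and the second offers $a'$ and $b$. No further choices occur, and deterministic paths realize the following episode lengths.

- Under $a$, $T=mn+1$.
- Under $a'$, $T=1$ with probability $\eta$, and otherwise $T=Nn+1$.
- Under $b$, $T=n+1$ with probability $\beta$, and otherwise $T=Nn+1$.

Choosing $a$ and $a'$ gives $\mathbb P_\mu(T\le mn)=\eta/2$. With $x=z^n$, the values of $\mathbb Ez^{T-1}$ under $a$, $a'$ and $b$ are

$$
x^m,\qquad\eta+(1-\eta)x^N,\qquad\beta x+(1-\beta)x^N .
$$

If $x\le\eta^{1/m}$, then $\beta x\le\eta/2$ and $(\eta-\beta)x^N<\eta/2$. So $b$ is strictly better than $a'$.

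If $\eta^{1/m}<x<1$, consider the ratio of the values of $b$ and $a$,

$$
\phi(x)=\beta x^{1-m}+(1-\beta)x^{N-m}.
$$

This function is convex, with $\phi(1)=1$ and $\phi(\eta^{1/m})<1$. Hence $\phi(x)<1$, and $b$ is strictly better than $a$.

Every optimal policy therefore takes $b$ at one or both initial states, and so $\mathbb P_\mu(T\le n+1)\ge\beta/2=\eta^{1-1/m}/4$. ∎
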